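# A Short Convergence Proof for the Mini-batch Randomized Block Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variance reduced mini-batch randomized block coordinate descent (MRBCD) method of Zhao, Yu, Wang, Arora and Liu, which minimizes an average of smooth convex functions plus a block separable regularizer. Their proof of linear convergence tracks the distance to the minimizer, and it needs two auxiliary proximal points and a splitting of the variance at the minimizer. In this paper, we instead track the distance to a point between the minimizer and the current snapshot. The variance then cancels against part of the descent term, and the theorem follows by summing one inequality. The proof is self-contained, leaves the algorithm unchanged, and gives a smaller contraction factor on a step size range twice as long. It also accounts for a boundary term that the original proof omits.

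## 1 Introduction

Many estimators in high dimensional statistics, including the Lasso and sparse logistic regression, are defined by a problem of the form

$$\widehat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^d}\mathcal P(\theta),\qquad \mathcal P=\mathcal F+\mathcal R,\qquad \mathcal F=\frac1n\sum_{i=1}^n f_i, \tag{1.1}$$

where each $f_i$ is smooth and $\mathcal R$ is a sum over $k$ blocks of coordinates.

Two lines of work reduce the cost of an iteration for (1.1). The first samples component functions, and keeps a linear rate by correcting the sampled gradients with an exact gradient taken at a snapshot [4, 6, 13]. The second updates one random block at a time [8, 9, 10]. The MRBCD-II method of Zhao et al. [15] does both. Their main result, Theorem 4.2, concerns step sizes $\eta<1/(4L)$ and mini-batches of size at least $T/L$. It states that the expected objective gap decays geometrically, with the factor

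$$\alpha_0=\frac{k}{\mu\eta(1-4\eta L)m}+\frac{4\eta L(m+1)}{(1-4\eta L)m} \tag{1.2}$$

per $m$ inner steps. Here $L$ and $T$ are the block and full smoothness constants, and $\mu$ is the strong convexity constant. Wang and Banerjee [12] independently gave a similar method with a different factor, and Konečný, Qu and Richtárik [5] studied an unregularized variant.

The proof in [15], which follows Xiao and Zhang [13] and is reused in [2], has two parts.

- **The step** is analyzed through two full proximal points that the algorithm never computes, one for the sampled gradient and one for the exact gradient. They are compared by nonexpansiveness.
- **The variance** is split in two at $\widehat\theta$. Each piece is converted into an objective gap through the optimality condition, and the gap at the current iterate is absorbed into the other side of the recursion.

The shortest earlier argument we know is the exposition of Fareed and Lodhi [3], which covers one block and one sample per step. It replaces the auxiliary points by Young's inequality, but keeps the splitting, the conversion and the absorption.

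Our proof needs none of these steps. We bound the variance by a single Bregman divergence between the snapshot $\widetilde\theta$ and the current iterate, and we measure distances to

$$u=(1-\tau)\widehat\theta+\tau\widetilde\theta,\qquad \tau=\frac{\eta L}{1-\eta L}. \tag{1.3}$$

This choice exactly cancels the linear term of the divergence. The random block causes no further work, because the bound for one step is additive over blocks. We obtain the factor $k/(\mu\eta m)+\tau$, which is below (1.2) term by term.

The closest ideas come from accelerated methods. The variance bound is due to Allen-Zhu [1], whose Katyusha method cancels the same linear term by pulling the iterates toward the snapshot. This "negative momentum" is simplified in the MiG method [16] and combined with block updates in [11]. Indeed, when $\mathcal R=0$ and $k=1$, an affine change of variables turns the inner step of MiG into the plain variance reduced step, and sends $\widehat\theta$ to a convex combination like $u$. Comparison points that mix the minimizer with earlier iterates also appear in [14]. The potential "objective gap plus squared distance" is standard for coordinate descent [8, 9], and so is our use of Young's inequality for stochastic methods [3, 7, 12]. Our contribution is to make the cancellation purely in the analysis, for the proximal block method without momentum.

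## 2 Notations and Assumptions

Fix a partition $\mathcal G_1,\dots,\mathcal G_k$ of the coordinates into nonempty blocks. For $v\in\mathbb R^d$, we write $v_j$ for the subvector indexed by $\mathcal G_j$ and $\|v\|$ for the Euclidean norm. The objective gap is $\Delta(\theta)=\mathcal P(\theta)-\mathcal P(\widehat\theta)$. Our positive constants $L$ and $T$ are called $L_{\max}$ and $T_{\max}$ in [15].

**Assumption 2.1.** *Every $f_i$ is convex with a $T$-Lipschitz gradient. For every $j$, the partial gradient $[\nabla\mathcal F]_j$ is $L$-Lipschitz in block $j$ when the other blocks are held fixed.*

The block condition is imposed on each $f_i$ in [15], which implies ours by averaging. Integrating along a segment gives the usual quadratic upper bounds. In particular,

$$\mathcal F(\theta+\delta)\le\mathcal F(\theta)+\langle\nabla\mathcal F(\theta),\delta\rangle+\frac L2\|\delta\|^2\quad\text{if $\delta$ is supported on one block.} \tag{2.1}$$

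**Assumption 2.2.** *For some $\mu>0$ and all $\theta,\delta\in\mathbb R^d$,*

$$\mathcal F(\theta+\delta)\ge\mathcal F(\theta)+\langle\nabla\mathcal F(\theta),\delta\rangle+\frac\mu2\|\delta\|^2 .$$

This is the strong convexity assumption of [15], where the sign of the linear term is misprinted.

**Assumption 2.3.** *We have $\mathcal R(\theta)=\sum_{j=1}^k r_j(\theta_j)$, where every $r_j$ is proper, closed and convex. Its proximal map is*

$$\mathcal T^j_\eta(z)=\operatorname*{argmin}_y\ \frac1{2\eta}\|y-z\|^2+r_j(y).$$

We record two standard consequences:

$$\mu\le L\qquad\text{and}\qquad \frac\mu2\|\theta-\widehat\theta\|^2\le\Delta(\theta). \tag{2.2}$$

The first follows by comparing (2.1) with Assumption 2.2. The second holds because $\widehat\theta$ minimizes the $\mu$-strongly convex function $\mathcal P$.

## 3 Method

Algorithm 1 restates MRBCD-II. As in [15], a mini-batch $\mathcal B$ consists of $|\mathcal B|$ independent uniform draws from $\{1,\dots,n\}$. The gradient estimator at $\theta$ with snapshot $\widetilde\theta$ is

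$$v=\nabla\mathcal F(\widetilde\theta)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big[\nabla f_i(\theta)-\nabla f_i(\widetilde\theta)\big]. \tag{3.1}$$

> **Algorithm 1** (MRBCD-II [15]).
>
> **Input:** an integer $m\ge1$, a step size $\eta>0$, and $\widetilde\theta^{(0)}$ with $\mathcal R(\widetilde\theta^{(0)})<\infty$.
>
> For $s=1,2,\dots$
>
> 1. Set $\theta^{(0)}=\widetilde\theta=\widetilde\theta^{(s-1)}$ and compute $\nabla\mathcal F(\widetilde\theta)$.
> 2. For $t=1,\dots,m$, draw $\mathcal B$ and a uniform $j\in\{1,\dots,k\}$, independently of each other and of the past. With $v$ given by (3.1) at $\theta^{(t-1)}$, set $\theta^{(t)}_j=\mathcal T^j_\eta(\theta^{(t-1)}_j-\eta v_j)$ and leave the other blocks unchanged.
> 3. Set $\widetilde\theta^{(s)}=\frac1m\sum_{t=1}^m\theta^{(t)}$.

**Remark 3.1.** The factor $1/m$ in the last line is missing from the pseudocode in [15], but appears in equation (B.5) of that paper.

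## 4 Theory

We start with the variance bound of Allen-Zhu [1], which involves neither $\widehat\theta$ nor $\mathcal R$.

**Lemma 4.1.** *For fixed $\theta$ and $\widetilde\theta$, the estimator (3.1) satisfies $\mathbb Ev=\nabla\mathcal F(\theta)$ and*

$$\mathbb E\|v-\nabla\mathcal F(\theta)\|^2\le\frac{2T}{|\mathcal B|}\Big[\mathcal F(\widetilde\theta)-\mathcal F(\theta)-\langle\nabla\mathcal F(\theta),\widetilde\theta-\theta\rangle\Big].$$

Appendix A contains its short proof.

### 4.1 Strongly Convex Functions

Our main result contains Theorem 4.2 of [15] for every $m$ and $k$.

**Theorem 4.2.** *Under Assumptions 2.1–2.3, run Algorithm 1 with $|\mathcal B|\ge T/L$ and $0<\eta<1/(2L)$. Then for all $s\ge0$,*

$$\mathbb E\,\Delta(\widetilde\theta^{(s)})\le\alpha^s\,\Delta(\widetilde\theta^{(0)}),\qquad \alpha=\frac{k}{\mu\eta m}+\frac{\eta L}{1-\eta L}.$$

*If $\eta<1/(4L)$, then $\alpha<\alpha_0$, so the bound also holds with the factor (1.2).*

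The full proof is in Appendix B. It shows that the potential $\Phi(\theta)=\Delta(\theta)+\|\theta-u\|^2/(2\eta)$ satisfies

$$k\big[\mathbb E\Phi(\theta^+)-\Phi(\theta)\big]\le\tau\Delta(\widetilde\theta)-\Delta(\theta)$$

at every inner step $\theta\to\theta^+$, and then sums over the inner loop.

As in [15], a high probability bound follows.

**Corollary 4.3.** *Under Assumptions 2.1–2.3, take $|\mathcal B|=\lceil T/L\rceil$, $\eta=1/(4L)$ and $m=\lceil12kL/\mu\rceil$. Let $\epsilon>0$ and $\rho\in(0,1)$. If*

$$s\ge3\log\frac{\Delta(\widetilde\theta^{(0)})}{\rho\epsilon},$$

*then $\Delta(\widetilde\theta^{(s)})\le\epsilon$ with probability at least $1-\rho$. The same holds for the choice $\eta=1/(16L)$, $m=\lceil65kL/\mu\rceil$ of [15].*

The proof is in Appendix C. One outer iteration evaluates $\mathcal O(nk+m|\mathcal B|)$ partial gradients of component functions, and we may always take $L\le T$. For fixed $\rho$ and initial gap, we therefore recover the complexity $\mathcal O\big((nk+kT/\mu)\log(1/\epsilon)\big)$ of [15].

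**Remark 4.4 (The boundary term).** Summing inequality (B.4) of [15] over the inner loop produces the term $2\eta\frac{k-1}{k}\Delta(\widetilde\theta)$ from the first step. This term is absent from (B.6) there, and restoring it adds $(k-1)/((1-4\eta L)m)$ to (1.2). Theorem 4.2 shows that the published statement is nevertheless correct. Since $u$ is closer to the starting point than $\widehat\theta$ is, the initial distance is smaller, and $\mu\le L$ ensures that this saving covers the boundary term.

**Remark 4.5 (Strong convexity from the regularizer).** Suppose that only $\mathcal P$ is $\mu$-strongly convex, so that $\mu\le L$ may fail. Keeping the term $t=0$ in our (B.3) and using only the first inequality of (B.4) gives the factor $\alpha+(k-1)/m$. Some correction is necessary in this setting. Take $k=d=2$, $m=1$, $f_i=0$, $L=T=1$, $\eta=10^{-2}$ and $\mathcal R=\frac\mu2\|\cdot\|^2$ with $\mu=10^4$. Then $\alpha_0<1/9$, but only one coordinate moves, so at least half of the gap remains in expectation.

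### 4.2 Nonstrongly Convex Functions

The perturbation argument of [15] carries over. Drop Assumption 2.2, and suppose that a minimizer $\widehat\theta$ lies within distance $D>0$ of $\widetilde\theta^{(0)}$. Add $\frac\gamma2\|\theta-\widetilde\theta^{(0)}\|^2$ to every $f_i$, where $\gamma=\epsilon/D^2$. Corollary 4.3 applies to the resulting objective $\mathcal P_\gamma$, with constants $L+\gamma$, $T+\gamma$ and $\mu=\gamma$. Any $\theta$ with perturbed gap at most $\epsilon/2$ satisfies

$$\mathcal P(\theta)\le\mathcal P_\gamma(\theta)\le\mathcal P_\gamma(\widehat\theta)+\epsilon/2\le\mathcal P(\widehat\theta)+\epsilon .$$

For fixed $D$, this costs $\mathcal O\big((nk+kT/\epsilon)\log(1/\epsilon)\big)$ partial gradients.

## A Proof of Lemma 4.1

*Proof.* Let $a_i=\nabla f_i(\theta)-\nabla f_i(\widetilde\theta)$. The vector $v-\nabla\mathcal F(\theta)$ is an average of $|\mathcal B|$ independent copies of $a_i-\mathbb E_ia_i$. So it has mean zero and second moment at most $\mathbb E_i\|a_i\|^2/|\mathcal B|$.

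Bound $f_i(\widetilde\theta+a_i/T)$ from below by convexity at $\theta$, and from above by smoothness at $\widetilde\theta$:

$$f_i(\theta)+\Big\langle\nabla f_i(\theta),\widetilde\theta-\theta+\frac{a_i}T\Big\rangle\le f_i(\widetilde\theta)+\Big\langle\nabla f_i(\widetilde\theta),\frac{a_i}T\Big\rangle+\frac{\|a_i\|^2}{2T}.$$

This says $\|a_i\|^2\le2T\big[f_i(\widetilde\theta)-f_i(\theta)-\langle\nabla f_i(\theta),\widetilde\theta-\theta\rangle\big]$. Averaging over $i$ proves the lemma. □

## B Proof of Theorem 4.2

*Proof.* Fix an outer iteration $s$ and condition on its snapshot $\widetilde\theta$. Take $\tau$ and $u$ from (1.3), so that $1/\eta=L+L/\tau$ and $\eta L\le\tau<1$. Put

$$\Phi(\theta)=\Delta(\theta)+\frac1{2\eta}\|\theta-u\|^2 .$$

Consider an inner step from $\theta$ to $\theta^+=\theta+\delta$ on block $j$, and let $e=\nabla\mathcal F(\theta)-v$. The definition of $\mathcal T^j_\eta$ gives $-v_j-\delta_j/\eta\in\partial r_j(\theta^+_j)$. By (2.1), this subgradient inequality, and expanding the square, respectively,

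$$\begin{aligned}
\mathcal F(\theta^+)-\mathcal F(\theta)&\le\langle v_j+e_j,\delta_j\rangle+\frac L2\|\delta_j\|^2,\\
\mathcal R(\theta^+)-\mathcal R(\theta)&\le r_j(u_j)-r_j(\theta_j)+\langle v_j+\delta_j/\eta,\;u_j-\theta_j^+\rangle,\\
\frac{\|\theta^+-u\|^2-\|\theta-u\|^2}{2\eta}&=-\langle\delta_j/\eta,\;u_j-\theta_j^+\rangle-\frac1{2\eta}\|\delta_j\|^2 .
\end{aligned}$$

Add the three lines and use Young's inequality $\langle e_j,\delta_j\rangle-\frac L{2\tau}\|\delta_j\|^2\le\frac\tau{2L}\|e_j\|^2$ to get

$$\Phi(\theta^+)-\Phi(\theta)\le\langle v_j,u_j-\theta_j\rangle+r_j(u_j)-r_j(\theta_j)+\frac\tau{2L}\|e_j\|^2 . \tag{B.1}$$

The vectors $v$ and $e$ do not depend on $j$. Given the past, we average (B.1) over $j$ and then over $\mathcal B$:

$$\begin{aligned}
k\big[\mathbb E\Phi(\theta^+)-\Phi(\theta)\big]
&\overset{\text{(i)}}\le\langle\nabla\mathcal F(\theta),u-\theta\rangle+\mathcal R(u)-\mathcal R(\theta)\\
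&\qquad+\tau\big[\mathcal F(\widetilde\theta)-\mathcal F(\theta)-\langle\nabla\mathcal F(\theta),\widetilde\theta-\theta\rangle\big]\\
&\overset{\text{(ii)}}=(1-\tau)\big[\mathcal F(\theta)+\langle\nabla\mathcal F(\theta),\widehat\theta-\theta\rangle\big]+\tau\mathcal F(\widetilde\theta)+\mathcal R(u)-\mathcal P(\theta)\\
&\overset{\text{(iii)}}\le(1-\tau)\mathcal P(\widehat\theta)+\tau\mathcal P(\widetilde\theta)-\mathcal P(\theta)\;=\;\tau\Delta(\widetilde\theta)-\Delta(\theta).
\end{aligned} \tag{B.2}$$

Here (i) uses Lemma 4.1 with $T/|\mathcal B|\le L$, (ii) uses $u-\theta=(1-\tau)(\widehat\theta-\theta)+\tau(\widetilde\theta-\theta)$, and (iii) uses the convexity of $\mathcal F$ and $\mathcal R$.

Now take expectations and sum (B.2) over the $m$ inner steps, which start at $\theta^{(0)}=\widetilde\theta$. Since $\Delta$ is convex and $0\le\Delta\le k\Phi$,

$$m\,\mathbb E\Delta(\widetilde\theta^{(s)})\le\sum_{t=0}^{m-1}\mathbb E\Delta(\theta^{(t)})+k\,\mathbb E\Phi(\theta^{(m)})\le k\,\Phi(\widetilde\theta)+m\tau\Delta(\widetilde\theta). \tag{B.3}$$

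Finally, $\widetilde\theta-u=(1-\tau)(\widetilde\theta-\widehat\theta)$, so (2.2) gives

$$\Phi(\widetilde\theta)\le\Big(1+\frac{(1-\tau)^2}{\mu\eta}\Big)\Delta(\widetilde\theta)\le\frac{\Delta(\widetilde\theta)}{\mu\eta}, \tag{B.4}$$

where the last step uses $(1-\tau)^2\le1-\tau\le1-\eta L\le1-\mu\eta$. By (B.3) and (B.4), we have $\mathbb E\Delta(\widetilde\theta^{(s)})\le\alpha\,\Delta(\widetilde\theta^{(s-1)})$ conditionally on the snapshot. Iterating over $s$ proves the bound.

If $\eta<1/(4L)$, each of the two terms of $\alpha$ is smaller than the corresponding term of (1.2), so $\alpha<\alpha_0$. □

## C Proof of Corollary 4.3

*Proof.* The two parameter choices give $\alpha\le\frac13+\frac13$ and $\alpha\le\frac{16}{65}+\frac1{15}$, respectively. In both cases $\alpha\le2/3<\exp(-1/3)$. Markov's inequality and Theorem 4.2 then yield

$$\mathbb P\big(\Delta(\widetilde\theta^{(s)})>\epsilon\big)\le\exp(-s/3)\,\Delta(\widetilde\theta^{(0)})/\epsilon\le\rho .\qquad\square$$
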